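# A Short Convergence Proof for Pigeon-SL: Robust Split Learning without a Drift Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pigeon-SL, due to Park, Quek and Seo, protects split learning (SL) from $N$ malicious clients by training $N+1$ clusters and keeping the best model. Its convergence proof uses five auxiliary lemmas and solves an implicit inequality for the drift of the iterates. We give a proof with one short lemma. After each client's initial gradient offset is subtracted, the drift cancels against a negative term already present in the descent inequality. This recovers both bounds of the original theorem with their stated constants. It also permits a learning rate three times as large and gives smaller error terms. Our hypotheses are the four listed assumptions and two conditions that the original proof uses without listing them. Exact two-client examples show that the theorem is false if either condition is dropped.

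## I. Introduction

Split learning (SL) lets edge devices train a neural network with an access point (AP) while keeping their inputs local [2]. The clients work in turn, so a corrupted update is passed to every later client. Pigeon-SL [1] limits this damage by forming more clusters than there are adversaries and comparing the resulting models on validation data. Its main theorem bounds the average squared gradient norm over $T$ rounds by $\mathcal O(1/\sqrt T)$.

The difficulty in proving this theorem is *drift*. Progress is measured by the gradient at the start of a round, but the clients compute gradients at later iterates. The proof in [1] splits the drift into four terms, bounds its total in terms of itself, and solves the resulting inequality. It then bounds the displacement over the whole round by a separate decomposition.

We show that these steps can be avoided. We write each update as a corrected gradient plus an error whose moments are immediate from the assumptions. One two-term estimate then covers all displacements, including the last. The corrected gradients never have to be bounded, because their total coefficient in the descent inequality is negative.

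### A. Related Work

*1) Sequential Training:* The closest analyses besides [1] are those of Li and Lyu for sequential split and federated learning without adversaries [3], [4]. They build on the theory of random reshuffling [5], and these non-convex arguments also solve an implicit drift inequality. Mohtashami, Stich and Jaggi [6] measure an ordering by partial sums of gradient offsets at the start of an epoch, as we do. Their theorem requires every selected subset to have a small relative bias, which a Pigeon-SL cluster need not have.

Two further ingredients come from earlier work. Absorbing drift into retained negative gradient terms is a device of Lian et al. [7] and Zhou and Cong [8], in settings where all workers share one objective. Our corrected gradient is the control-variate direction of SVRG [9], which also underlies SCAFFOLD [10]. Here it appears only in the analysis, where it makes the absorption device work for heterogeneous clients.

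*2) Robust Distributed Learning:* Scoring updates on trusted data is the basis of Zeno [11] and Bant [12]. Heterogeneity combined with Byzantine clients is known to cause an error floor in general [13], and our first example is in that spirit. Comparing the selected model with that of an honest cluster is the idea of [1].

### B. Contributions, Organization and Notations

*1) Summarized Contributions:*

- We prove [1, Theorem 1] from first principles, with no drift lemma and no implicit inequality.
- The same proof improves the dependence on $\sigma^2$ and $M\delta^2$ to $\sigma^2/(\bar ME)$ and $R\delta^2$, respectively.
- We state the two conditions used implicitly in [1] and show that neither can be omitted.

*2) Organization:* Sections II and III fix the model and the algorithm. Section IV states the results, Section V gives the examples, and Section VI concludes. Appendices A and B contain the entire proof of the theorem. Appendix C treats the case without adversaries.

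*3) Notations:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. Sums over step indices start at zero. We write $\mathbb E_t$ for expectation conditioned on everything before round $t$, including $\boldsymbol\theta^t$.

## II. System Model

One AP serves $M$ clients, at most $N$ of which are malicious. Client $m$ has a dataset of size $D_m$, and $L_m(\boldsymbol\theta)$ is the average of the sample loss $\ell(\mathbf s;\boldsymbol\theta)$ over it. The objective is

$$L=\sum_{m=1}^M\frac{D_m}{D}L_m,\qquad D=\sum_{m=1}^M D_m .$$

The average loss over a shared validation set $\mathcal D_o$ is denoted by $L_o$.

The vector $\boldsymbol\theta\in\mathbb R^d$ contains both the client-side and the AP-side parameters. For an honest client, the exchange at the cut layer implements the chain rule. An SL update is therefore an ordinary mini-batch gradient step on $\boldsymbol\theta$.

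## III. Pigeonhole Principle-based SL

### A. Learning Process

We recall [1, Algorithm 1]. In round $t$, the AP randomly partitions the clients into $R=N+1$ ordered clusters $\mathcal Q_1^t,\dots,\mathcal Q_R^t$ of size $\bar M=M/R$. Every cluster starts from $\boldsymbol\theta^t$, and its members in turn take $E$ steps with learning rate $\lambda>0$. Put

$$K=\bar ME,\qquad \eta=\lambda K .$$

Since $R>N$, some cluster has no malicious member. Let $r$ be the smallest index of such a cluster, and let $m_k$ be its active client at step $k$. Its iterates run from $\mathbf x_0=\boldsymbol\theta^t$ to $\mathbf x_K=\boldsymbol\theta_r^{t+1}$ according to

$$\mathbf x_{k+1}=\mathbf x_k-\lambda\big(\nabla L_{m_k}(\mathbf x_k)+\boldsymbol\xi_k\big),\qquad 0\le k<K, \tag{1}$$

where $\boldsymbol\xi_k$ is the error of the mini-batch gradient. A cluster with a malicious member may return any model.

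### B. Cluster Selection

Given the outputs $\boldsymbol\theta_1^{t+1},\dots,\boldsymbol\theta_R^{t+1}$, the AP sets

$$\boldsymbol\theta^{t+1}=\boldsymbol\theta_{\hat r}^{t+1},\qquad \hat r\in\arg\min_{i\in[R]}L_o(\boldsymbol\theta_i^{t+1}). \tag{2}$$

## IV. Convergence Analysis of Pigeon-SL

The assumptions listed in [1] are as follows.

**(A1)** Each $\nabla L_m$ is $\kappa$-Lipschitz. Hence so is $\nabla L$, and

$$L(\mathbf y)-L(\mathbf x)\le\nabla L(\mathbf x)^{\mathsf T}(\mathbf y-\mathbf x)+\frac\kappa2\|\mathbf y-\mathbf x\|^2. \tag{3}$$

**(A2)** A fresh sample $\mathbf s$ of client $m$ satisfies $\mathbb E[\nabla\ell(\mathbf s;\boldsymbol\theta)]=\nabla L_m(\boldsymbol\theta)$.

**(A3)** Such a sample also satisfies $\mathbb E\|\nabla\ell(\mathbf s;\boldsymbol\theta)-\nabla L_m(\boldsymbol\theta)\|^2\le\sigma^2$.

**(A4)** For all $\boldsymbol\theta$, $\ \frac1M\sum_{m=1}^M\|\nabla L_m(\boldsymbol\theta)-\nabla L(\boldsymbol\theta)\|^2\le\delta^2$.

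As usual, (A2) and (A3) hold conditionally on everything that precedes the mini-batch, including the ordered honest cluster. By linearity and Jensen's inequality, $\boldsymbol\xi_k$ then has conditional mean zero and conditional second moment at most $\sigma^2$. The expected losses appearing below are understood to be finite.

The proof in [1] relies on two more conditions. To state them, define the bias of the honest cluster,

$$\mathbf b^t=\mathbb E_t\Big[\frac1{\bar M}\sum_{m\in\mathcal Q_r^t}\nabla L_m(\boldsymbol\theta^t)\Big]-\nabla L(\boldsymbol\theta^t).$$

**(C1)** *Selection respects the objective:* $\mathbb E_t[L(\boldsymbol\theta^{t+1})]\le\mathbb E_t[L(\boldsymbol\theta_r^{t+1})]$.

**(C2)** *The honest cluster is unbiased:* $\mathbf b^t=\mathbf 0$.

In [1], Lemma 2 identifies $L$ with $L_o$, after which (C1) is immediate from (2). Condition (C2) is the third equality in the estimate of the term "(B)" in [1, Appendix B], where $\mathbf b^t$ is dropped. Thus we assume nothing beyond what that proof uses.

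Our only lemma concerns the honest cluster and needs neither condition. Write

$$V=\frac{\sigma^2}{K}+R\delta^2 .$$

**Lemma 1.** *Under (A1)–(A4), if $\lambda\le\frac1{4\kappa\bar ME}$, then*

$$\mathbb E_t[L(\boldsymbol\theta_r^{t+1})]-L(\boldsymbol\theta^t)\le-\frac\eta2\|\nabla L(\boldsymbol\theta^t)\|^2-\eta\,\nabla L(\boldsymbol\theta^t)^{\mathsf T}\mathbf b^t+\kappa\eta^2V. \tag{4}$$

*Proof:* See Appendix A. ∎

To state the theorem, let

$$G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\boldsymbol\theta^t)\|^2,\qquad \Delta_T=L(\boldsymbol\theta^1)-\mathbb E[L(\boldsymbol\theta^{T+1})].$$

**Theorem 1.** *Assume (A1)–(A4), (C1) and (C2), and let $T\ge1$. If $\lambda\le\frac1{4\kappa\bar ME}$, then*

$$G_T\le\frac{2\Delta_T}{\eta T}+2\kappa\eta V. \tag{5}$$

*In particular, if $\lambda\le\frac1{12\kappa\bar ME}$, then*

$$\begin{aligned}G_T\le{}&\frac{12\Delta_T}{\lambda T\bar ME}+72\lambda^2\kappa^2M\bar M^2E^2\delta^2+72\lambda^2\kappa^2\bar ME\sigma^2\\&+12\lambda\kappa\bar ME\sigma^2+36\lambda\kappa M\bar ME\delta^2,\end{aligned} \tag{6}$$

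*and if $\lambda=\frac1{12\kappa\bar ME\sqrt T}$, then*

$$G_T\le\frac{144\kappa\Delta_T}{\sqrt T}+\frac{M\delta^2}{2T}+\frac{R\sigma^2}{2MET}+\frac{\sigma^2}{\sqrt T}+\frac{3M\delta^2}{\sqrt T}. \tag{7}$$

*The last bound is $\mathcal O(1/\sqrt T)$ when $L$ is bounded below, as it is for the cross-entropy loss.*

*Proof:* See Appendix B. ∎

Inequalities (6) and (7) are the two claims of [1, Theorem 1]. That statement prints $\|L(\boldsymbol\theta^t)\|^2$, but its proof and the remark following it make clear that the gradient is meant.

**Remark 1 (Meaning of the Conditions).** Suppose that the partition is uniform and the malicious set is fixed. Permuting the honest clients changes neither $r$ nor the law of the partition, so all honest clients are equally likely to lie in $\mathcal Q_r^t$. Condition (C2) then says that their average gradient at $\boldsymbol\theta^t$ is $\nabla L(\boldsymbol\theta^t)$.

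Our proofs use only (3) and (A4) about $L$, so they apply to any objective with these two properties. Taking the average honest loss as the objective makes (C2) automatic in this setting, while taking $L_o$ makes (C1) automatic. If only (C1) holds, insert $-\mathbf u^{\mathsf T}\mathbf b\le\frac14\|\mathbf u\|^2+\|\mathbf b\|^2$ in (4) and sum over $t$ to obtain

$$G_T\le\frac{4\Delta_T}{\eta T}+4\kappa\eta V+\frac4T\sum_{t=1}^T\mathbb E\|\mathbf b^t\|^2 .$$

**Remark 2 (Comparison with Vanilla SL).** The short argument also retains the sharper rate known without adversaries. Let $N=0$ and $M\ge2$, with equal dataset sizes and a fresh uniformly random client order in each round. Under (A1)–(A4) and $\kappa\eta\le\frac14$, Appendix C gives

$$G_T\le\frac{2\Delta_T}{\eta T}+\frac{3\kappa\eta\sigma^2}{2K}+\frac{3\kappa^2\eta^2}{2}\Big(\frac{\sigma^2}K+\frac{\delta^2}M\Big). \tag{8}$$

These are the terms of the non-convex bound in [4, Theorem 1] under (A4), with smaller constants.

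## V. Numerical Examples

The following examples are computed exactly. Each satisfies (A1)–(A4) and one of (C1) and (C2). Each violates (7), and hence (6).

### A. Setting

Let $M=2$, $N=1$ and $E=1$, with scalar loss $\ell(y;\theta)=\frac12(\theta-y)^2$, initial point $\theta^1=1$ and $\lambda=1/(12\sqrt T)$. Each client has one sample, so $\kappa=1$ and $\sigma=0$. Client 2 is malicious: it holds the label $-1$ and flips it to $+1$. Starting from $\theta=1$, its cluster therefore returns $1$. The datasets below have positive probability under i.i.d. uniform labels in $\{\pm1\}$.

### B. Results

*1) Dropping (C2):* Let client 1 hold $+1$, and let $\mathcal D_o=\{+1,-1\}$. Then $L(\theta)=L_o(\theta)=\frac12(\theta^2+1)$, so (C1) holds, and $\delta=1$. Both clusters always return $1$, which gives $G_T=1$ and $\Delta_T=0$. The right side of (7) is $1/T+6/\sqrt T$, which equals $0.61$ at $T=100$.

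*2) Dropping (C1):* Let client 1 hold $-1$, and let $\mathcal D_o=\{+1\}$. Then $L_1=L_2=L=\frac12(\theta+1)^2$, so $\delta=0$ and (C2) holds. The honest cluster returns $1-2\lambda$, while the malicious cluster has zero validation loss and always wins. Thus $G_T=4$, whereas the right side of (7) is zero.

## VI. Conclusion

The convergence theorem of Pigeon-SL follows from one displacement estimate and one cancellation in the descent inequality. This argument removes the drift recursion and strengthens the bound. It also separates the progress of the honest cluster, which needs only the standard assumptions, from the two conditions that turn this progress into convergence under attack.

## Appendix A: Proof of Lemma 1

Put $a=\kappa\eta\le\frac14$, $\mathbf u=\nabla L(\mathbf x_0)$ and $\mathbf d_m=\nabla L_m(\mathbf x_0)-\mathbf u$. Define the corrected gradients, their mean square, and the accumulated errors by

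$$\mathbf w_k=\nabla L_{m_k}(\mathbf x_k)-\mathbf d_{m_k},\qquad W=\frac1K\sum_{k<K}\|\mathbf w_k\|^2,\qquad \mathbf z_k=\frac1K\sum_{j<k}(\mathbf d_{m_j}+\boldsymbol\xi_j).$$

By (1), $\mathbf x_k-\mathbf x_0=-\eta\big(\frac1K\sum_{j<k}\mathbf w_j+\mathbf z_k\big)$. The inequality $\|\mathbf p+\mathbf q\|^2\le3\|\mathbf p\|^2+\frac32\|\mathbf q\|^2$ and Cauchy–Schwarz give

$$\|\mathbf x_k-\mathbf x_0\|^2\le\eta^2\Big(3W+\frac32\|\mathbf z_k\|^2\Big),\qquad0\le k\le K. \tag{9}$$

Since $\mathbf w_k-\mathbf u=\nabla L_{m_k}(\mathbf x_k)-\nabla L_{m_k}(\mathbf x_0)$, (A1) gives $\|\mathbf w_k-\mathbf u\|^2\le\kappa^2\|\mathbf x_k-\mathbf x_0\|^2$. Expanding the square and averaging over $k$, we get

$$\|\mathbf u\|^2-\frac2K\sum_{k<K}\mathbf u^{\mathsf T}\mathbf w_k\le-W+\frac{\kappa^2}K\sum_{k<K}\|\mathbf x_k-\mathbf x_0\|^2. \tag{10}$$

Consequently, on every sample path,

$$\begin{aligned}
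&\frac2\eta\big(L(\mathbf x_K)-L(\mathbf x_0)\big)+\|\mathbf u\|^2+2\mathbf u^{\mathsf T}\mathbf z_K\\
&\quad\overset{\text{(a)}}\le-W+\frac{\kappa^2}K\sum_{k<K}\|\mathbf x_k-\mathbf x_0\|^2+\frac\kappa\eta\|\mathbf x_K-\mathbf x_0\|^2\\
&\quad\overset{\text{(b)}}\le-(1-3a-3a^2)W+\frac{3a^2}{2K}\sum_{k<K}\|\mathbf z_k\|^2+\frac{3a}2\|\mathbf z_K\|^2,
\end{aligned} \tag{11}$$

where (a) uses (3) and (10), and (b) uses (9). As $3a+3a^2\le\frac{15}{16}$, the term in $W$ can be discarded.

It remains to take expectations. Given the past and the ordered honest cluster, the $\mathbf d_{m_j}$ are fixed. The $\boldsymbol\xi_j$ are martingale differences, so they are centered and mutually orthogonal. Each member of the cluster takes $E$ steps. Hence $\mathbb E_t[\mathbf z_K]=\mathbf b^t$ and, for $k\le K$,

$$\mathbb E_t\|\mathbf z_k\|^2\le\frac{\sigma^2}K+\mathbb E_t\Big\|\frac1K\sum_{j<k}\mathbf d_{m_j}\Big\|^2\le\frac{\sigma^2}K+\frac1{\bar M}\sum_{m=1}^M\|\mathbf d_m\|^2\le V, \tag{12}$$

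where the last two steps use Cauchy–Schwarz and (A4). Thus the left side of (11) has conditional expectation at most $\frac32a(1+a)V\le2aV$. Multiplying by $\eta/2$ gives (4). ∎

## Appendix B: Proof of Theorem 1

By Lemma 1, (C1) and (C2),

$$\frac\eta2\,\mathbb E\|\nabla L(\boldsymbol\theta^t)\|^2\le\mathbb E[L(\boldsymbol\theta^t)]-\mathbb E[L(\boldsymbol\theta^{t+1})]+\kappa\eta^2V .$$

Summing over $t\in[T]$ proves (5). Since $G_T\ge0$ and $V\le\sigma^2+M\delta^2$, we obtain, whatever the sign of $\Delta_T$,

$$G_T\le6G_T\le\frac{12\Delta_T}{\eta T}+12\kappa\eta\sigma^2+12\kappa\eta M\delta^2 .$$

With $\eta=\lambda\bar ME$, this is at most the right side of (6). Substituting $\lambda=1/(12\kappa\bar ME\sqrt T)$ and $\bar M=M/R$ in (6) gives (7). Finally, $\Delta_T\le L(\boldsymbol\theta^1)-\inf L$ gives the rate. ∎

## Appendix C: Proof of Remark 2

There is a single cluster, so (C1) is trivial. Also $\sum_m\mathbf d_m=\mathbf 0$, so $\mathbf b^t=\mathbf 0$, and the first inequality in (12) gives $\mathbb E_t\|\mathbf z_K\|^2\le\sigma^2/K$.

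Let $\pi$ be the client order. As in the standard calculation for sampling without replacement [5], for $i\ne j$,

$$\mathbb E_t\big[\mathbf d_{\pi(i)}^{\mathsf T}\mathbf d_{\pi(j)}\big]=-\frac{\sum_m\|\mathbf d_m\|^2}{M(M-1)}\le0 .$$

The sum $\frac1K\sum_{j<k}\mathbf d_{m_j}$ equals $\sum_ic_i\mathbf d_{\pi(i)}$ with deterministic $c_i\in[0,1/M]$. Its second moment is therefore at most $\delta^2/M$, and so $\mathbb E_t\|\mathbf z_k\|^2\le\sigma^2/K+\delta^2/M$. Inserting these bounds in (11) and summing over $t$ gives (8). ∎

## References

[1] S. Park, T. Q. S. Quek, and H. Seo, "Pigeon-SL: Robust split learning framework for edge intelligence under malicious clients," arXiv:2508.02235, 2025.

[2] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, vol. 116, 2018.

[3] Y. Li and X. Lyu, "Convergence analysis of sequential split learning on heterogeneous data," arXiv:2302.01633, 2023.

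[4] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *Proc. NeurIPS*, 2023; revised version, arXiv:2311.03154v3.

[5] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

[6] A. Mohtashami, S. U. Stich, and M. Jaggi, "Characterizing & finding good data orderings for fast convergence of sequential gradient methods," arXiv:2202.01838, 2022.

[7] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," in *Proc. NeurIPS*, 2015.

[8] F. Zhou and G. Cong, "On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization," in *Proc. IJCAI*, 2018.

[9] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

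[10] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[11] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. ICML*, 2019.

[12] G. Molodtsov et al., "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614, 2025.

[13] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. ICLR*, 2022.
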